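# Is the free lunch in kernel density estimation ever free?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying a kernel $K$ by a polynomial of degree $q$ can remove the term of order $h^q$ from the bias of a density estimator. We ask whether the variance constant can fall at the same time, with $K$ and the bandwidth held fixed. If $q$ is even and $K$ is a bounded symmetric unimodal density with $2q$ moments, it cannot. The constant is multiplied by a factor strictly between $1$ and $(1+1/q)^4$, and every factor in this interval occurs. There are equally sharp bounds for derivative, boundary and radial kernels generated by monotone weights. Neither shape assumption can be dropped. For symmetric kernels that are not required to be unimodal, finitely many variance constants of even degree can be prescribed at will. For a normal kernel with nonzero mean, the variance constant falls at a positive proportion of all degrees, and this proportion is given by an arctangent formula.

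Keywords: density estimation, higher-order kernel, variance, unimodality, local polynomial regression, orthogonal polynomials

## 1. Introduction

Kernels of higher order are the usual means of reducing the bias of a density estimator, and it is commonly said that the reduction is paid for in variance. A standard way to obtain them is to multiply a density $K$ by a polynomial,

$$(T_aK)(t)=\Big(\sum_{i=0}^q a_it^i\Big)K(t);$$

see Lejeune and Sarda [1992], Berlinet [1993] and Withers and Nadarajah [2013]. The same functions are the equivalent kernels of local polynomial regression.

Mynbaev, Nadarajah, Withers and Aipenova [n.d., 2014] treat the $q$th moment $b_q$ of $T_aK$ as a free parameter. The leading bias term is proportional to $b_q$, while the variance constant is a quadratic form that stays bounded as $b_q\to0$. They name this the free-lunch effect. Boundedness leaves open in which direction the variance moves, and how far.

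The answers known to us concern particular kernels. For the uniform kernel the variance cannot decrease with the degree, by the Gauss–Markov theorem. Wand and Schucany [1990] and Hansen [2005] give exact formulas for Gaussian-based and polynomial kernels. Fan and Gijbels [1996, Section 3.3] tabulate the increase for several common kernels. For symmetric $K$ every second step leaves the estimator unchanged; see Ruppert and Wand [1994]. Seifert and Gasser [1996] show that in finite samples the variance of local polynomial estimators can behave irregularly. We know of no result that fixes the direction or the possible size of the change, at all degrees, for a nonparametric class of kernels.

Our first aim is to supply such a result. For bounded symmetric unimodal $K$ and even $q$, every reduction of $|b_q|$ from its value at the preceding degree increases the variance constant (Theorem 1). The factors by which complete removal of the bias term can multiply that constant fill exactly the interval $(1,(1+1/q)^4)$ (Theorem 2). The upper end is the square of the factor for the uniform kernel. The proof also covers derivative, boundary and radial kernels. Its first half applies to the exact variance of local polynomial regression on symmetric or one-sided designs.

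Our second aim is to find the lunches that really are free. Without unimodality, finitely many variance constants of even degree are subject to no restriction (Theorem 3). Without symmetry, the variance falls infinitely often even for normal kernels, and we compute how often (Theorem 4). For the kernel $N(0.1,1)$, which appears in the simulations of Mynbaev et al. [n.d.], it falls at about $2.5\%$ of all degrees.

All comparisons are made at a fixed bandwidth. We make no claim about mean squared errors after the bandwidth has been chosen anew.

## 2. Main results

Throughout, $K$ is a bounded probability density on $R$ with $\int t^{2q}K(t)dt<\infty$. Following Mynbaev et al., put $\alpha_j(K)=\int t^jK(t)dt$ and

$$A_q=\big(\alpha_{i+j}(K)\big)_{i,j=0}^q,\qquad B_q=\big(\alpha_{i+j}(K^2)\big)_{i,j=0}^q,\qquad C_q=A_q^{-1}B_qA_q^{-1}.$$

If $a=A_q^{-1}b$, then $\alpha_j(T_aK)=b_j$ for $j\le q$, and $\int(T_aK)^2=b'C_qb$.

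Let $e_0,\dots,e_q$ be the coordinate vectors. Denote by $L_{q,l}$ the kernel $T_aK$ corresponding to $b=e_l$, and set

$$V_{q,l}=\int L_{q,l}^2(t)dt=(C_q)_{ll},\qquad V_q=V_{q,0}.$$

These quantities do not change when $K$ is multiplied by a constant. Given a sample $X_1,\dots,X_n$ from a density $f$, the statistic

$$\frac{(-1)^l\,l!}{nh^{l+1}}\sum_{j=1}^nL_{q,l}\Big(\frac{x-X_j}{h}\Big)$$

estimates $f^{(l)}(x)$. The leading term of its variance is $l!^2f(x)V_{q,l}/(nh^{2l+1})$.

For $l<q$ consider $b=e_l+b_qe_q$. The value $b_q^*=\alpha_q(L_{q-1,l})$ returns the kernel $L_{q-1,l}$, and $b_q=0$ gives $L_{q,l}$. The free-lunch effect consists in moving $b_q$ from $b_q^*$ towards zero.

We call $K$ *symmetric unimodal* if it is even and nonincreasing on $(0,\infty)$. We call it *one-sided* if it vanishes on $(-\infty,0)$ and is nonincreasing on $(0,\infty)$. If $K$ is even and $q-l$ is odd, then $L_{q,l}=L_{q-1,l}$ and there is nothing to compare.

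**Theorem 1.** *Let $0\le l<q$. Suppose that $K$ is one-sided, or that $K$ is symmetric unimodal and $q-l$ is even. Then*

$$1<\frac{V_{q,l}}{V_{q-1,l}}<\Big(\frac{q+l+1}{q-l}\Big)^4. \tag{1}$$

*Moreover, $b_q^*\ne0$, and for $b=e_l+\theta b_q^*e_q$ the constant $b'C_qb$ is strictly decreasing in $\theta\in(-\infty,1]$. In particular, $b'C_qb>V_{q-1,l}$ whenever $|b_q|<|b_q^*|$.*

**Theorem 2.** *In each of the two cases of Theorem 1, and for all $q,l$ allowed there, the ratio in (1) takes every value between the two bounds as $K$ varies. For the uniform kernel it equals the square root of the upper bound.*

The accumulated cost is expressed through

$$\Lambda_q=\Big(\frac{3\cdot5\cdots(q+1)}{2\cdot4\cdots q}\Big)^2\sim\frac{2q}{\pi},\qquad q\text{ even},$$

which is the value of $V_q/V_0$ for the symmetric uniform kernel.

**Corollary 1.** *Let $q\ge2$ be even. The supremum of $V_q/V_0$ over symmetric unimodal kernels is $\Lambda_q^2$. For each such kernel,*

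$$\frac{V_q}{V_0}\le\frac{\Lambda_q}{\kappa(2-\kappa)},\qquad \kappa=\frac{\int K^2}{\sup K}. \tag{2}$$

*If $K$ is also log-concave, then $V_q/V_0\le\frac43\Lambda_q$.*

Thus the worst cost is quadratic in $q$ for symmetric unimodal kernels and linear for symmetric log-concave ones. We do not know whether $4/3$ can be replaced by $1$.

**Corollary 2.** *Let $q\ge2$ be even, and let $K$ be a bounded density on $R^d$ with $2q$ moments that is a nonincreasing function of $|t|$. Let $L_q$ be the product of $K$ and a polynomial of degree at most $q$ that has integral one and vanishing moments of degrees $1,\dots,q$. As $K$ varies, the values of $\int L_q^2/\int L_{q-2}^2$ form exactly the interval $(1,(1+d/q)^4)$.*

**Corollary 3.** *Consider local polynomial regression at a point $x$, with a fixed design and uncorrelated errors of equal variance. Suppose that the weights are a nonnegative nonincreasing function of the distance from $x$, and that the design is symmetric about $x$ or lies on one side of $x$. Suppose also that at least $q+1$ distinct points have positive weight. Then, for each $l<q$, the exact variance of the $l$th fitted coefficient is at least as large at degree $q$ as at degree $q-1$.*

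We now remove the shape assumptions one at a time, taking $l=0$. Call the degree $q$ *free* if $V_q<V_{q-1}$.

**Theorem 3.** *For any positive numbers $v_0,\dots,v_M$ there is an even, infinitely differentiable density $K$ with compact support such that $V_{2m}=v_m$ for $m=0,\dots,M$.*

The *frequency* of the free degrees is the limit, as $N\to\infty$, of their proportion among $1,\dots,N$. Upper and lower frequencies are defined by the upper and lower limits.

**Theorem 4.** *(a) Let $K$ be the $N(y,1)$ density with $y\ne0$. Then the free degrees have frequency $\pi^{-1}\arctan|\tau|$, where*

$$\tau=\sqrt{2/\pi}\int_0^ye^{s^2/2}ds.$$

*(b) Let $t_-<0<t_+$. Suppose that $K$ vanishes outside $[t_-,t_+]$, is continuous on this interval, is positive in its interior and is differentiable at $0$. Put*

$$\omega=\arccos\Big(-\frac{t_++t_-}{t_+-t_-}\Big),\qquad \tau=\frac{\sqrt{|t_-|t_+}}{\pi K(0)}\int_{t_-}^{t_+}\frac{K(t)-K(0)}{t\sqrt{(t-t_-)(t_+-t)}}\,dt.$$

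*If $\omega/\pi$ is irrational, the free degrees have frequency $\pi^{-1}\arctan|\tau|$. If $\omega/\pi$ is a fraction with least denominator $D$, their upper and lower frequencies are within $1/D$ of this number.*

**Remark 1.** The saving in (a) does not persist. The proof shows that $V_q-V_{q-2}\sim1/(\pi\sqrt q)$, so for large $q$ two consecutive steps together always increase the variance.

## 3. Examples

For symmetric unimodal kernels, the passage from order two to order four multiplies the variance constant by a number in $(1,81/16)$. Direct integration gives the following values.

| $K$ | Laplace | normal | triangular | Epanechnikov | uniform |
|---|---|---|---|---|---|
| $V_2/V_0$ | $267/200$ | $27/16$ | $684/343$ | $25/12$ | $9/4$ |

The table might suggest that the uniform kernel is the most expensive. However, for $K$ proportional to $1_{\{|t|\le1\}}+300\cdot1_{\{|t|\le10^{-4}\}}$ the ratio is about $4.45$. At a boundary, the passage from a local constant to a local linear fit costs a factor $4$ with uniform weights. With other one-sided weights it can cost any factor in $(1,16)$.

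For the $N(y,1)$ kernel, formulas (6) and (8) below give

$$V_2-V_1=\frac{(y^2-1)(3y^2-11)}{32\sqrt\pi}.$$

So degree two is already free when $1<y^2<11/3$. The frequency of free degrees is about $0.025$ for $y=0.1$ and $0.242$ for $y=1$. It tends to $1/2$ as $|y|\to\infty$.

Free degrees also occur when the mode is at the origin. Let $K$ be proportional to $1-t^2$ on $[-1/2,1]$, which is the Epanechnikov weight half a bandwidth from a boundary. Here $2\cos\omega=-2/3$ is not an algebraic integer, so $\omega/\pi$ is irrational. We find $\tau=-\sqrt2/8$, and the frequency is about $0.056$.

## 4. Proofs

Theorems 1 and 2 reduce to statements on the half-line. For a finite set $\Delta$ of nonnegative integers, let $\mathcal M(\Delta)$ be the span of the powers $t^j$, $j\in\Delta$. By Descartes' rule of signs, a nonzero element of $\mathcal M(\Delta)$ has at most $|\Delta|-1$ positive zeros, counted with multiplicity. If it has that many, its coefficients are all nonzero and alternate in sign.

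Let $\mu$ be a nonzero absolutely continuous measure on $(0,\infty)$ for which the powers under consideration are square integrable. Write $\langle\cdot,\cdot\rangle$ for its inner product.

A nonzero polynomial orthogonal to $\mathcal M(\Delta)$ changes sign at least $|\Delta|$ times on $(0,\infty)$. Indeed, suppose it has only $k<|\Delta|$ sign changes. Some nonzero combination of $k+1$ of the powers vanishes at these points. By Descartes' rule these zeros are simple and there are no other positive zeros. The product of the two polynomials then has constant sign, contradicting orthogonality.

The last step of the following lemma is the single-sign-change argument used in Markov's theorem on the zeros of orthogonal polynomials [Szegő, 1975, Section 6.12].

**Lemma 1.** *Let $k\notin\Delta$. Suppose that $F\in\mathcal M(\Delta\cup\{k\})$ is orthogonal to $\mathcal M(\Delta)$, and that $E\in\mathcal M(\Delta)$ is orthogonal to all but one of the powers $t^j$, $j\in\Delta$. If $E(t)F(t)<0$ for large $t$, then*

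$$\int EFu\,d\mu\ge0$$

*for every bounded nonincreasing function $u$.*

*Proof.* Put $m=|\Delta|$. The polynomial $F$ has exactly $m$ positive zeros $z_1<\dots<z_m$, all simple.

The polynomials $E$ and $F$ are nonzero and orthogonal, hence independent. A nontrivial combination of them has at least $m-1$ sign changes and at most $m$ zeros on $(0,\infty)$. It therefore has no multiple positive zero. Consequently $EF'-E'F$ does not vanish on $(0,\infty)$, and the numbers $E(z_i)F'(z_i)$ have a common sign.

It follows that $E$ alternates in sign at the $z_i$. So all its positive zeros lie between $z_1$ and $z_m$, and $EF<0$ on $(z_m,\infty)$. Thus $E(z_i)F'(z_i)<0$ for all $i$.

Let $\ell_i\in\mathcal M(\Delta)$ be defined by $\ell_i(z_j)=\delta_{ij}$. Its positive zeros are exactly the $z_j$, $j\ne i$, and they are simple. Hence $G_i=E(z_i)\ell_iF$ is nonnegative on $(0,z_i)$ and nonpositive on $(z_i,\infty)$. Also $\int G_id\mu=0$ by orthogonality. Since $EF=\sum_iG_i$,

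$$\int EFu\,d\mu=\sum_i\int G_i(t)\,\big(u(t)-u(z_i)\big)\,d\mu(t)\ge0.\qquad\square$$

Now fix a set of exponents $\Gamma$, an element $l\in\Gamma$ and an integer $q>\max\Gamma$. Define $P\in\mathcal M(\Gamma)$ and $Q\in\mathcal M(\Gamma\cup\{q\})$ by

$$\langle P,t^j\rangle=\delta_{jl}\quad(j\in\Gamma),\qquad\langle Q,t^j\rangle=\delta_{jl}\quad(j\in\Gamma\cup\{q\}).$$

The coefficients of $t^l$ in $P$ and $Q$ are $S=\langle P,P\rangle$ and $S'=\langle Q,Q\rangle$. Put $\rho=S'/S$.

**Lemma 2.** *If $u\ge0$ is bounded and nonincreasing, then $\int P(Q-P)u\,d\mu\ge0$ and*

$$\int P^2u\,d\mu\le\int Q^2u\,d\mu\le\rho^2\int P^2u\,d\mu. \tag{3}$$

*Both inequalities in (3) are strict if $u>0$ almost everywhere with respect to $\mu$.*

*Proof.* Each of $P$ and $Q$ has the largest possible number of positive zeros, so its coefficients are nonzero and alternate. Both have a positive coefficient at $t^l$. Since $q>\max\Gamma$, their leading coefficients have opposite signs.

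Lemma 1 therefore applies with $\Delta=\Gamma$, $E=P$ and $F=Q-P$. It gives the first assertion. The identity $Q^2-P^2=2P(Q-P)+(Q-P)^2$ then gives the left inequality in (3).

For the right inequality take

$$\Delta=(\Gamma\cup\{q\})\setminus\{l\},\qquad E=\rho P-Q,\qquad F=Q.$$

The polynomial $E$ has no term in $t^l$, so it lies in $\mathcal M(\Delta)$. It is orthogonal to $t^j$ for $j\in\Delta\setminus\{q\}$, and its leading coefficient is opposite to that of $Q$. Also $Q$ is orthogonal to $\mathcal M(\Delta)$. Lemma 1 applies, and $\rho^2P^2-Q^2=2EQ+E^2$.

Strictness follows because $Q-P$ and $\rho P-Q$ are nonzero polynomials. $\square$

The next lemma uses integration by parts against a monotone weight, as in Szegő [1975, Section 7.2]. For $\Gamma=\{0\}$, $q=2$ and $d=1$ it is Gauss's inequality $\alpha_4\ge\frac95\alpha_2^2$.

**Lemma 3.** *Let $d\mu=t^{d-1}K(t)dt$, where $d\ge1$ and $K$ is nonincreasing. Then*

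$$\rho\le\Big(\frac{q+l+d}{q-l}\Big)^2,$$

*with equality if $K$ is constant on an interval $(0,r)$ and zero beyond it.*

*Proof.* Write $\mathcal DG=tG'(t)$. For $G\in\mathcal M(\Gamma\cup\{q\})$,

$$I(G):=d\langle G,G\rangle+2\langle G,\mathcal DG\rangle=\int_0^\infty(t^dG^2)'K\,dt\ge0.$$

The inequality holds because $K$ is a mixture of indicators of intervals $(0,r)$, and each of them contributes $r^dG(r)^2$.

Put $F=Q-P$. It is orthogonal to $\mathcal M(\Gamma)$, and in particular to $P$ and $\mathcal DP$. Its coefficient at $t^l$ is $\sigma=S'-S=\langle F,F\rangle>0$. Further, $\mathcal DF-qF\in\mathcal M(\Gamma)$, and on $\mathcal M(\Gamma)$ the functional $\langle P,\cdot\rangle$ extracts the coefficient of $t^l$. Hence

$$\langle P,\mathcal DP\rangle=lS,\qquad\langle F,\mathcal DF\rangle=q\sigma,\qquad\langle P,\mathcal DF\rangle=(l-q)\sigma.$$

For all real $\lambda$ we obtain

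$$0\le I(P+\lambda F)=(d+2l)S-2\lambda(q-l)\sigma+\lambda^2(d+2q)\sigma.$$

Thus $(q-l)^2\sigma\le(d+2l)(d+2q)S$. This is the stated bound, since $\rho=1+\sigma/S$ and

$$(q-l)^2+(d+2l)(d+2q)=(q+l+d)^2.$$

In the uniform case $I(P+\lambda F)$ is proportional to $(P(r)+\lambda F(r))^2$, so the discriminant vanishes. $\square$

**Proof of Theorem 1.** In the one-sided case take $d\mu=K\,dt$ and $\Gamma=\{0,\dots,q-1\}$. In the symmetric case take $d\mu=2K\,dt$, and let $\Gamma$ consist of the nonnegative integers below $q$ with the parity of $l$.

In both cases $L_{q-1,l}=PK$ and $L_{q,l}=QK$, so that

$$V_{q-1,l}=\int P^2K\,d\mu,\qquad V_{q,l}=\int Q^2K\,d\mu.$$

Lemma 2 with $u=K$ and Lemma 3 with $d=1$ give (1).

Since $Q\ne P$, we have $b_q^*\ne0$. For $b_q=\theta b_q^*$ the transformed kernel is $(P+(1-\theta)(Q-P))K$. Therefore

$$b'C_qb=V_{q-1,l}+2(1-\theta)\int P(Q-P)K\,d\mu+(1-\theta)^2\int(Q-P)^2K\,d\mu.$$

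The first integral is nonnegative by Lemma 2, and the second is positive. $\square$

**Proof of Theorem 2.** For a uniform kernel the variance ratio is $\rho$, which is given by Lemma 3. Each of the two classes of kernels is convex, and the ratio is continuous along segments. It therefore suffices to approach both ends of the interval. We do so for $d\mu=t^{d-1}K\,dt$ with any $d\ge1$.

Let $\gamma>-d/2$ be a noninteger. On $(0,\infty)$ put

$$K=1_{(0,1]}+H\,1_{(0,\varepsilon]},\qquad H=\varepsilon^{-2\gamma-d},$$

and let $\varepsilon\to0$. Let $\Theta$ stand for $\Gamma$ or $\Gamma\cup\{q\}$. Write $P_\Theta$ for the corresponding polynomial $P$ or $Q$, and put $S_\Theta=\int P_\Theta^2d\mu$ and $V_\Theta=\int P_\Theta^2K\,d\mu$. Define $c_j$ and $\tilde P$ by

$$P_\Theta(t)=\sum_{j\in\Theta}c_j\varepsilon^{(\gamma-j)_+}t^j,\qquad\tilde P(s)=\varepsilon^{-\gamma}P_\Theta(\varepsilon s)=\sum_{j\in\Theta}c_j\varepsilon^{(j-\gamma)_+}s^j.$$

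Let $\|\cdot\|$ be the norm in $L^2((0,1),s^{d-1}ds)$. Since $K^2=K+H(1+H)1_{(0,\varepsilon]}$,

$$V_\Theta=S_\Theta+(1+H)\|\tilde P\|^2. \tag{4}$$

The equations defining $P_\Theta$ are

$$\sum_{j\in\Theta}\frac{\varepsilon^{(\gamma-i)_++(\gamma-j)_+}+\varepsilon^{(i-\gamma)_++(j-\gamma)_+}}{i+j+d}\,c_j=\varepsilon^{(\gamma-l)_+}\delta_{il},\qquad i\in\Theta. \tag{5}$$

The matrix of this system tends to a block diagonal matrix, with one block for the exponents below $\gamma$ and one for those above. Each block has entries $1/(i+j+d)$ and is a positive definite Gram matrix.

*The lower end.* Take $\max\Gamma<\gamma<q$. By (5), $\varepsilon^{l-\gamma}\tilde P$ tends to the same nonzero polynomial for both choices of $\Theta$, and $S_\Theta=O(\varepsilon^{2(\gamma-l)})$. As $H\to\infty$, (4) shows that the variance ratio tends to $1$.

*The upper end.* Take $\gamma=l-\delta$, where $0<\delta<1/4$. By (5) the $c_j$ are bounded and $S_\Theta=c_l\to S_\Theta^+$. Here $S_\Theta^+$ is the value of $S$ for the weight $1_{(0,1]}$ and the exponents $\{j\in\Theta:j\ge l\}$.

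For $j\in\Theta$ with $j<l$, the equation $\langle P_\Theta,t^j\rangle=0$ reads

$$\int_0^1\tilde P(s)s^{j+d-1}ds=-\varepsilon^{\gamma-j}\int_0^1P_\Theta(t)t^{j+d-1}dt=o(\varepsilon^\delta).$$

In $\varepsilon^{-\delta}\tilde P$ the coefficient of $s^l$ tends to $S_\Theta^+$ and the higher coefficients tend to zero. Hence $\varepsilon^{-\delta}\tilde P\to S_\Theta^+\Pi$, where $\Pi$ is $s^l$ minus its projection on the lower powers with exponents in $\Gamma$.

We have $H\varepsilon^{2\delta}=\varepsilon^{4\delta-2l-d}\to\infty$. So (4) gives

$$V_\Theta\sim H\varepsilon^{2\delta}\|\Pi\|^2(S_\Theta^+)^2.$$

By the case of equality in Lemma 3, the variance ratio tends to $((q+l+d)/(q-l))^4$. $\square$

**Proof of Corollary 1.** Multiplying the bounds (1) gives $V_q/V_0<\Lambda_q^2$. The kernels just used for the upper end do not depend on $q$, so they approach all these bounds simultaneously. This identifies the supremum.

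Write $L_{q,0}=QK$ and $S=Q(0)=\int Q^2K$. For a symmetric uniform density the corresponding value of $S$ is $\Lambda_q$, by Lemma 3. The Cauchy–Schwarz inequality for the uniform density on $(-r,r)$ therefore gives

$$\int_{-r}^rQ^2dt\ge\frac{2r\,Q(0)^2}{\Lambda_q},\qquad r>0.$$

By mixing over $r$, we get $\int Q^2u\ge S^2\Lambda_q^{-1}\int u$ for every symmetric unimodal $u\ge0$.

Put $\bar K=\sup K$ and take $u=K(2-K/\bar K)$. This function is symmetric unimodal and has integral $2-\kappa$. Hence

$$\frac{V_q}{\bar K}\le2S-\frac{(2-\kappa)S^2}{\Lambda_q}\le\frac{\Lambda_q}{2-\kappa}.$$

Since $V_0=\kappa\bar K$, this is (2). If $K$ is log-concave, then $K(t)^2\ge K(0)K(2t)$. So $1/2\le\kappa\le1$, and $\kappa(2-\kappa)\ge3/4$. $\square$

**Proof of Corollary 2.** The polynomial factor in $L_q$ is unique. It is therefore invariant under orthogonal transformations, and so is a polynomial in $|t|^2$. Polar coordinates lead to the setting of Lemma 3 with $l=0$ and $\Gamma=\{0,2,\dots,q-2\}$. Lemmas 2 and 3 give the bounds. The proof of Theorem 2 shows that all intermediate values occur. $\square$

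**Proof of Corollary 3.** Let $t_i$ be the design points measured from $x$, and let $w_i$ be their weights. At degree $q$ the $l$th fitted coefficient is $\sum_iQ(t_i)w_iY_i$, where $Y_i$ are the responses and $\sum_iQ(t_i)t_i^jw_i=\delta_{jl}$ for $j\le q$. For a symmetric design with $q-l$ odd, the two degrees give the same coefficient.

Otherwise, choose $\Gamma$ as in the proof of Theorem 1 and put $\mu=\sum_iw_i\delta_{|t_i|}$. Let $u\ge0$ be continuous and nonincreasing on $[0,\infty)$, with $u(|t_i|)=w_i$. The two variances are the same multiple of $\int P^2u\,d\mu$ and $\int Q^2u\,d\mu$.

Spread each atom of $\mu$ uniformly over an interval of length $\eta$ to its right, apply (3), and let $\eta\to0$. The polynomials converge because the moment matrices of $\mu$ are nonsingular. $\square$

**Proof of Theorem 3.** Place masses $w_j=\delta^j$ at the points $t_j=\varepsilon^j$, $j=0,\dots,M$, where $0<\delta,\varepsilon<1$. Fit an even polynomial of degree $2m$ to data at these points by weighted least squares. Let $W_{mj}$ be the coefficient of the $j$th datum in the fitted value at zero.

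By the Cauchy–Binet formula, the fit is an average of the interpolants on sets of $m+1$ points. The weight of a set is proportional to the product of its masses times its squared Vandermonde determinant in the $t_j^2$. As $\delta\to0$, the set $\{t_0,\dots,t_m\}$ dominates. Thus $W_{mj}\to0$ for $j>m$, and

$$W_{mj}\to\prod_{i\le m,\ i\ne j}\frac{t_i^2}{t_i^2-t_j^2},\qquad j\le m.$$

As $\varepsilon\to0$, this product tends to $1$ for $j=m$ and to $0$ for $j<m$.

Let $\mathcal B=\prod_j[v_j/2,3v_j/2]$. We can now fix $\varepsilon$ and $\delta$ so that

$$\Big|\sum_jW_{mj}^2x_j-x_m\Big|<v_m/4\qquad(x\in\mathcal B,\ m=0,\dots,M).$$

Take a smooth compactly supported density $\chi$ with $\int\chi^2=2$. For $x\in\mathcal B$ and small $\eta>0$ put

$$K_{x,\eta}(t)=\frac12\sum_jw_j\frac{x_j}{\eta}\,\chi\Big(\frac{x_j(|t|-t_j)}{\eta}\Big).$$

The bumps are disjoint and avoid the origin. As $\eta\to0$, the even moments of $K_{x,\eta}$ tend to those of the discrete measure. Hence, uniformly on $\mathcal B$,

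$$\Phi_m(x):=\eta V_{2m}(K_{x,\eta})\to\sum_jW_{mj}^2x_j.$$

For small $\eta$, the continuous map $x\mapsto v+x-\Phi(x)$ sends $\mathcal B$ into itself. By Brouwer's theorem $\Phi(x)=v$ for some $x$. Replacing $K_{x,\eta}(t)$ by $K_{x,\eta}(\eta t)$ multiplies every $V_{2m}$ by $\eta$, and normalizing to a density changes nothing. $\square$

**Proof of Theorem 4.** Let $p_j$ be the orthonormal polynomials for the weight $K$. Then $L_{q,0}=K\sum_{j\le q}p_j(0)p_j$, as in Berlinet [1993]. Consequently

$$V_q-V_{q-1}=2p_q(0)\int p_q\sum_{j<q}p_j(0)p_j\,K^2dt+p_q(0)^2\int p_q^2K^2dt. \tag{6}$$

In both parts we shall find $\lambda_q>0$ and angles $\psi_q$ such that

$$V_q-V_{q-1}=\lambda_q\big\{\cos\psi_q\,(\cos\psi_q+\tau\sin\psi_q)+o(1)\big\}. \tag{7}$$

Modulo $\pi$, the function $\cos\psi(\cos\psi+\tau\sin\psi)$ has at most two zeros and is negative on an arc of length $\arctan|\tau|$. So if the $\psi_q$ are uniformly distributed modulo $\pi$, the stated frequency follows.

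(a) Reflection of $K$ does not change $V_q$, so we take $K(t)=\phi(t+y)$, where $\phi$ is the standard normal density. Then $p_j(t)=h_j(t+y)$, where $h_j$ are the orthonormal Hermite polynomials.

The Fourier transform of $h_j\phi$ is $(i\xi)^je^{-\xi^2/2}/\sqrt{j!}$. By Parseval's identity, $\int h_qh_j\phi^2=0$ when $q-j$ is odd, and

$$\int h_qh_{q-2k}\phi^2=\frac{(-1)^km_k}{2\pi},\qquad m_k=\frac{\Gamma(q-k+\frac12)}{\sqrt{q!\,(q-2k)!}}, \tag{8}$$

where $\Gamma(\cdot)$ is the gamma function. We have $m_0\sim q^{-1/2}$ and

$$\frac{m_{k+1}}{m_k}=\frac{\sqrt{(q-2k)(q-2k-1)}}{q-k-\frac12}\le1-\frac kq.$$

Hence $m_k\le m_0e^{-k(k-1)/(2q)}$. For $k\le C\sqrt q$ with $C$ fixed, the ratio is $1-k/q+O(1/q)$. So $m_k\sim q^{-1/2}e^{-k^2/(2q)}$ uniformly in this range.

The classical asymptotic formula for Hermite polynomials at a fixed point [Szegő, 1975, Section 8.22] is

$$h_j(y)=c\,j^{-1/4}\{\cos\psi_j+o(1)\},\qquad c=(2/\pi)^{1/4}e^{y^2/4},\qquad\psi_j=y\sqrt j-j\pi/2.$$

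For $k\le C\sqrt q$ we have $(-1)^k\cos\psi_{q-2k}=\cos(\psi_q-yk/\sqrt q)+o(1)$. The bound on $m_k$ controls the remaining terms. For $k\le q/4$ we combine it with $h_{q-2k}(y)=O(q^{-1/4})$, and the terms with $k>q/4$ are exponentially small. Passing from Riemann sums to an integral, we obtain

$$\sum_{1\le k\le q/2}(-1)^km_kh_{q-2k}(y)=c\,q^{-1/4}\Big\{\int_0^\infty e^{-s^2/2}\cos(\psi_q-ys)\,ds+o(1)\Big\}.$$

The integral equals $\sqrt{\pi/2}\,e^{-y^2/2}(\cos\psi_q+\tau\sin\psi_q)$. The last term of (6) is $O(1/q)$. This proves (7) with $\lambda_q=1/(\pi\sqrt q)$.

Along even $q$, and along odd $q$, the angle $\psi_q$ equals $y\sqrt q$ plus a constant modulo $\pi$. For $y\ne0$ such sequences are uniformly distributed, by Fejér's theorem [Kuipers and Niederreiter, 1974, Ch. 1]. This proves (a). Remark 1 follows by adding (7) for $q$ and $q-1$, since $\psi_{q-1}=\psi_q+\pi/2+o(1)$.

(b) Let $c$ and $r$ now denote the midpoint and half-length of $[t_-,t_+]$. Then $c=-r\cos\omega$ and $r\sin\omega=\sqrt{|t_-|t_+}$. Write the three-term recurrence as

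$$tp_q=\xi_{q+1}p_{q+1}+\zeta_qp_q+\xi_qp_{q-1}.$$

For a weight that is positive almost everywhere on an interval and vanishes outside it, the theorem of Rakhmanov [1983] states that $\xi_q\to r/2$ and $\zeta_q\to c$. It follows that, for continuous $g$ and fixed $j$,

$$\int g\,p_qp_{q-j}K\,dt\to g_j:=\frac1\pi\int_0^\pi g(c+r\cos s)\cos js\,ds; \tag{9}$$

see Nevai [1979]. For polynomial $g$ this comes from iterating the recurrence, and uniform approximation gives the general case.

Take $g(t)=(K(t)-K(0))/t$, which is continuous on $[t_-,t_+]$. In the first integral of (6), orthogonality lets us replace one factor $K$ by $K-K(0)=tg$. The Christoffel–Darboux formula turns that integral into

$$\xi_q\Big\{p_{q-1}(0)\int gp_q^2K\,dt-p_q(0)\int gp_qp_{q-1}K\,dt\Big\}.$$

Applying (9) to $K=K(0)+tg$ gives $\int p_q^2K^2dt\to K(0)+rg_1-rg_0\cos\omega$.

Two consecutive orthogonal polynomials have no common zero, and $\sin\omega\ne0$. So we can define $R_q>0$ and $\psi_q$ by

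$$p_q(0)=R_q\cos\psi_q,\qquad p_{q-1}(0)=R_q\cos(\psi_q-\omega).$$

Substitution in (6) yields

$$V_q-V_{q-1}=p_q(0)\big\{K(0)p_q(0)+rg_0\big(p_{q-1}(0)-p_q(0)\cos\omega\big)\big\}+o(R_q^2).$$

This is (7) with $\lambda_q=K(0)R_q^2$, because $\tau=rg_0\sin\omega/K(0)$.

The recurrence at $t=0$ gives $p_{q+1}(0)=R_q\{\cos(\psi_q+\omega)+o(1)\}$. Hence $\psi_{q+1}=\psi_q+\omega+o(1)$ modulo $2\pi$. By telescoping, for every integer $k$,

$$(e^{2ik\omega}-1)\,\frac1N\sum_{q=1}^Ne^{2ik\psi_q}\to0.$$

If $\omega/\pi$ is irrational, Weyl's criterion shows that the $\psi_q$ are uniformly distributed modulo $\pi$.

If $\omega/\pi$ has least denominator $D$, any $D$ consecutive angles are equally spaced modulo $\pi$, up to $o(1)$. The number of $D$ equally spaced points in an arc of length $s$ is within $1$ of $Ds/\pi$. Applying this to arcs slightly longer and slightly shorter than the negative arc in (7) gives the last assertion. $\square$

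## References

Berlinet, A. (1993) "Hierarchies of higher order kernels," *Probability Theory and Related Fields*, 94, 489–504.

Fan, J. and Gijbels, I. (1996) *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Hansen, B. E. (2005) "Exact mean integrated squared error of higher order kernel estimators," *Econometric Theory*, 21, 1031–1057.

Kuipers, L. and Niederreiter, H. (1974) *Uniform Distribution of Sequences*. Wiley, New York.

Lejeune, M. and Sarda, P. (1992) "Smooth estimators of distribution and density functions," *Computational Statistics and Data Analysis*, 14, 457–471.

Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (n.d.) "Is there a best kernel density estimator?" Manuscript.

Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (2014) "Improving bias in kernel density estimation," *Statistics and Probability Letters*, 94, 106–112.

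Nevai, P. (1979) *Orthogonal Polynomials*. Memoirs of the American Mathematical Society, 213.

Rakhmanov, E. A. (1983) "On the asymptotics of the ratio of orthogonal polynomials. II," *Mathematics of the USSR-Sbornik*, 46, 105–117.

Ruppert, D. and Wand, M. P. (1994) "Multivariate locally weighted least squares regression," *Annals of Statistics*, 22, 1346–1370.

Seifert, B. and Gasser, T. (1996) "Finite-sample variance of local polynomials: analysis and solutions," *Journal of the American Statistical Association*, 91, 267–275.

Szegő, G. (1975) *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

Wand, M. P. and Schucany, W. R. (1990) "Gaussian-based kernels," *Canadian Journal of Statistics*, 18, 197–204.

Withers, C. S. and Nadarajah, S. (2013) "Density estimates of low bias," *Metrika*, 76, 357–379.
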